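\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{known}{Theorem (MIP*=RE)}

\newcommand{\bA}{\boldsymbol{A}}
\newcommand{\bB}{\boldsymbol{B}}
\newcommand{\bE}{\boldsymbol{E}}
\newcommand{\bG}{\boldsymbol{G}}
\newcommand{\bN}{\boldsymbol{N}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\Id}{\mathbf{1}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\T}{{\mathsf T}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}
\title{Estimation of an Interfering Codeword in Gaussian Noise:\\
Exact Formulas and an Uncomputable MMSE}
\author{Claude}
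\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A receiver that overhears a codeword which it cannot decode may still estimate
it. On the scalar Gaussian channel, the minimum mean square error (MMSE) of a
capacity--achieving code has an elementary formula. We ask what replaces this
formula on vector channels. The first part of the paper gives two exact
answers. With one decoding receiver and one estimating receiver, the
trade--off between rate and MMSE has a single--letter form for all channel
matrices. We then let the message be sent at capacity to two decoders on
separate bands, and let the estimator have a positive definite channel matrix
and positive definite error weights on each band. To first order in the
estimator's signal--to--noise ratio (SNR), the least MMSE over all codes is
determined by an optimal transport distance between two pairs of matrices. The
second part examines this formula. For parallel channels it is an assignment
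problem. In contrast, using the theorem MIP*=RE, we construct one fixed channel
matrix for which no algorithm can approximate the least MMSE as a function of
the SNR and the error weights. Thus, with three receivers, the trade--off has no
computable single--letter or finite--letter formula, even for a fixed (large)
number of antennas. The same holds for one decoder and two estimators.
\end{abstract}

\section{Introduction}

The I--MMSE relation of Guo, Shamai and Verd\'u \cite{GSV05} identifies the
MMSE in Gaussian noise with a derivative of the mutual information, and hence
with a derivative of a free energy. Merhav, Guo and Shamai \cite{MGS} used this
fact to calculate the MMSE of coded signals by methods of statistical physics.
One of their motivations was interference cancellation: how accurately can a
receiver estimate a codeword that is meant for someone else? For a random code
of power $P_x$, they found that the MMSE per letter equals the Gaussian value
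$P_x/(1+\beta P_x)$ at every SNR $\beta$ below the decoding threshold, and then
drops to zero. For superposition codes and tree codes they obtained similarly
explicit curves, with up to two phase transitions.

Later work showed that such simple answers are not peculiar to random
ensembles. Bustin and Shamai \cite{BS} found the largest rate of an arbitrary
scalar code under any number of MMSE constraints at weaker receivers, and
showed that superposition codes attain it. Dytso et al.\ \cite{Dytso} studied
the problem at finite block length. Bandemer and El Gamal \cite{BEG} solved the
vector Gaussian problem with one constraint, when the disturbance is measured by
mutual information in place of the MMSE. All these asymptotic answers involve
only a few Gaussian variances or covariance matrices. It is natural to expect
that the MMSE problem on vector channels has a solution of the same kind.

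We show that this expectation is right for two receivers and wrong for three.
The new effect is easy to describe. Suppose that a message is sent at capacity
on each of two bands. Each half of the codeword must then look like white
Gaussian noise, but the two halves may be correlated in any way. The designer
may, for instance, let one half be a rotation of the other, so that the
directions which an estimator hears well on one band carry the directions which
matter to it on the other. The rotation may mix arbitrarily many letters. Our
main task is to prove that, at low SNR, no code does better than the best such
rotation. The best rotation then turns out to be impossible to find.

The paper has two parts. The first derives exact formulas.
Theorem~\ref{thm:two} gives the single--letter trade--off for one decoder and
one estimator; it is the easy case, and serves as the point of comparison.
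Theorem~\ref{thm:three} gives the least MMSE in the two--band problem to first
order in the SNR, for positive definite, block diagonal channel and weight
matrices. Its converse has to deal with phase transitions of the kind found in
\cite{MGS}, since a code may place them at arbitrarily low SNR and so defeat a
Taylor expansion. The second part applies the formula. Its main result,
Theorem~\ref{thm:unc}, is that for one fixed channel matrix the least MMSE is
an uncomputable function of the SNR and the error weights. Moreover, no
algorithm can generate a complete family of converse bounds for it.

Undecidability is known elsewhere in information theory. Li \cite{Li} proved
it for network coding. The recent preprint \cite{GNC} establishes
uncomputability of capacity for Gaussian networks with one source and one
destination, and reviews related results on discrete relay and interference
channels. Those works concern what can be decoded. In our example there is one
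transmitter and no relay, the capacity is known in closed form, and the
uncomputable quantity is the estimation error of the codes that achieve it. The
transport distance in our formula is the finite--dimensional version of the one
introduced by Biane and Voiculescu \cite{BV}. Gangbo, Jekel, Nam and
Shlyakhtenko \cite{GJNS} connected it with MIP*=RE \cite{JNVWY}: they showed
that optimal couplings of certain tuples of $n^2$ matrices of size $n$ cannot
be approximated in finite dimension. Our formula involves only pairs of
matrices, and we want their size to be fixed, so we give a separate reduction.

Section~\ref{s:notation} sets up the problem, and Section~\ref{s:bg} collects
the background on transport and games. Section~\ref{s:th} derives the two
formulas, and Section~\ref{s:ex} contains the examples. Three lemmas are proved
in the appendices.

\section{Notation, Problem Formulation and Preliminaries}
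\label{s:notation}

\subsection{Notation}

Random vectors are written in boldface, and logarithms are natural. The
identity matrix is $\Id$, the positive semidefinite order is $\preceq$, and
$O(m)$ is the group of real orthogonal $m\times m$ matrices. A
\emph{contraction} is a matrix of operator norm at most one.

A block of $n$ letters from $\reals^d$ is a vector in
$\reals^d\otimes\reals^n$. A $d\times d$ matrix acts on it letter by letter, and
we use the same symbol for this action. For matrices acting on blocks of $n$
letters we put
\[
\tau(M)=\frac1n\tr M,\qquad \langle M,M'\rangle=\tau(M^\T M'),\qquad
\|M\|_2^2=\langle M,M\rangle,\qquad \|M\|_1=\tau\big((M^\T M)^{1/2}\big).
\]
Thus $\tau(S)=\tr S$ for a single--letter matrix $S$, and
$\|MM'\|_1\le\|M\|_2\|M'\|_2$. For positive semidefinite $d\times d$ matrices
$S$ and $K$, let
\[
C(S,K)=\tfrac12\ln\det(\Id+SK),\qquad M(S,K)=K(\Id+SK)^{-1}.
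\]

\subsection{Problem Formulation and Preliminaries}

The transmitted block $\bX$ is uniformly distributed over a finite codebook and
satisfies $\bE\|\bX\|^2\le nP_x$. A receiver with SNR matrix $S\succeq0$
observes
\[
\bY_S=S^{1/2}\bX+\bN,
\]
where $\bN$ is standard Gaussian and independent of $\bX$. A channel matrix $H$
is equivalent to $S=H^\T H$. We write
\[
I_n(S)=\frac1nI(\bX;\bY_S),\qquad \Sigma(S)=\Cov(\bX|\bY_S),\qquad
E_n(S)=\frac1n\sum_{i=1}^n\bE\Cov(X_i|\bY_S).
\]
Here $\Sigma(S)$ is a random $dn\times dn$ matrix and $E_n(S)$ is the
$d\times d$ MMSE matrix. For i.i.d.\ $\calN(0,K)$ letters, $I_n(S)$ and $E_n(S)$
would equal $C(S,K)$ and $M(S,K)$.

A receiver is either a \emph{decoder}, whose average error probability must
tend to zero, or an \emph{estimator}. An estimator has a weight matrix
$V\succeq0$, and its MMSE is $\tr(VE_n(S))$. A rate $R$, together with one level
$D$ for each estimator, is \emph{achievable} if some sequence of codes with
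$n\to\infty$ serves all decoders, has limiting rate at least $R$, and has
limiting MMSE at most $D$ at each estimator. A diagonal argument shows that the
achievable set is closed.

We use the following standard facts. If $S\preceq S'$, then $\bY_S$ is a
degraded version of $\bY_{S'}$. Observations with SNR matrices $S$ and $T$ and
independent noises are together equivalent to $\bY_{S+T}$. Since Gaussian
vectors maximize entropy for given second moments, the chain rule gives
\begin{equation}\label{eq:chain}
I_n(S+T)\le I_n(S)+C(T,E_n(S))\le I_n(S)+\tfrac12\tr(TE_n(S)),\qquad T\succeq0 .
\end{equation}
In particular, the functions $I_n$ are uniformly Lipschitz. At $S\succ0$, the
derivatives in symmetric directions $T,T'$ are \cite{GSV05,PP,RPD}
\begin{equation}\label{eq:der}
\partial_TI_n=\tfrac12\bE\,\tau(T\Sigma),\qquad
\partial_T\partial_{T'}I_n=-\tfrac12\bE\,\tau(T\Sigma T'\Sigma).
\end{equation}

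In random coding arguments it suffices to show that decoding succeeds, the
power constraint holds and the weighted squared error is at most $n(D+o(1))$,
all with probability tending to one. Indeed, we may discard the codewords of
excessive power and project the estimate of $V^{1/2}\bX$ onto a ball of radius
$O(\sqrt n)$ that contains all its possible values. The exceptional event then
contributes $o(1)$ to the MMSE.

\section{Background on Matrix Transport and Games}
\label{s:bg}

Let $S=\diag(S_A,S_B)$ and $V=\diag(V_A,V_B)$ have real symmetric $k\times k$
blocks. Define
\begin{equation}\label{eq:omega}
\omega(S,V)=\sup_{r\ge1}\ \max_{U\in O(kr)}
\Big[\tau(V_AU^\T S_BU)+\tau(S_AU^\T V_BU)\Big],
\end{equation}
where $U$ acts on blocks of $r$ letters. Expanding the squares shows that
\[
\tr S^2+\tr V^2-2\omega(S,V)=\inf_{r,U}
\Big[\|UV_AU^\T-S_B\|_2^2+\|US_AU^\T-V_B\|_2^2\Big].
\]
The right side is a squared transport distance between the pairs $(V_A,S_A)$
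and $(S_B,V_B)$. It corresponds to the distance of \cite{BV} with the couplings
restricted to finite dimension; see \cite{GJNS}.

A \emph{game} consists of finite sets of questions and answers, a distribution
$\mu$ on pairs of questions, and a list of the tuples $(q,q',a,a')$ that lose. A
\emph{synchronous strategy} assigns to each question $q$ orthogonal projections
$E_{q,a}$ on $\mathbb{C}^r$, for some finite $r$, with $\sum_aE_{q,a}=\Id$. It
answers $(q,q')$ by $(a,a')$ with probability $\frac1r\tr(E_{q,a}E_{q',a'})$.
The only deep result that we import is due to Ji, Natarajan, Vidick, Wright and
Yuen \cite{JNVWY}. The form below is contained in \cite[Theorem~1.1]{BCV}.

\begin{known}
There is an algorithm that maps each Turing machine to a game with the
following properties. If the machine halts, some synchronous strategy wins with
probability one. Otherwise, every synchronous strategy wins with probability at
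most $1/2$.
\end{known}

A set is \emph{recursively enumerable} if some algorithm halts on exactly its
members. The set of Turing machines that do not halt is not recursively
enumerable.

\section{Theoretical Derivations}
\label{s:th}

\subsection{One Decoder and One Estimator}

With two receivers, a superposition code with two Gaussian layers is optimal,
whether or not the receivers are degraded. The converse enhances one of the
channels, as is done for the Gaussian wiretap channel in \cite{BLPS}.

\begin{theorem}\label{thm:two}
Let the decoder have SNR matrix $S_1\succeq0$, and let the estimator have SNR
matrix $S_0\succeq0$ and weight $V\succeq0$. A pair $(R,D)$ with $R\ge0$ is
achievable if and only if there are matrices $0\preceq Q\preceq K$ with
$\tr K\le P_x$ such that
\[
R\le\min\big\{C(S_1,K),\ C(S_0,K)-C(S_0,Q)+C(S_1,Q)\big\},\qquad
D\ge\tr\big(VM(S_0,Q)\big).
\]
\end{theorem}

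\begin{proof}
For achievability, closedness allows us to assume $\tr K<P_x$ and to back off
slightly in rate. Draw cloud centers with i.i.d.\ $\calN(0,K-Q)$ letters and add
satellites with i.i.d.\ $\calN(0,Q)$ letters. Split the rate so that the cloud
rate is below $C(S_0,K)-C(S_0,Q)$ and the satellite rate is below $C(S_1,Q)$,
taking a rate to be zero if its bound is zero. Since the total is below
$C(S_1,K)$, the decoder recovers both indices by joint decoding \cite{EGK}. The
estimator decodes the cloud center and estimates the satellite linearly, with
error matrix $M(S_0,Q)$.

For the converse, pass to a subsequence along which
$\frac1n\sum_i\bE X_iX_i^\T\to K$ and $E_n(S_0)\to M$. Then $\tr K\le P_x$ and
$\tr(VM)\le D$. Comparison with a linear estimator gives $M\preceq M(S_0,K)$,
and Fano's inequality gives $R\le\liminf I_n(S_1)\le C(S_1,K)$.

Put $\Delta=S_1-S_0$ and $M_\eta=M+\eta\Id$ with $\eta>0$. Let $(\cdot)_+$
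denote the positive part of a symmetric matrix. The matrix
$T=M_\eta^{-1/2}(M_\eta^{1/2}\Delta M_\eta^{1/2})_+M_\eta^{-1/2}$ satisfies
$T\succeq0$ and $S_0+T\succeq S_1$. Hence \eqref{eq:chain} gives
$R\le C(S_0,K)+C(T,M_\eta)$. Letting $\eta\to0$,
\begin{equation}\label{eq:enh}
R\le C(S_0,K)+\tfrac12\ln\det\big(\Id+(M^{1/2}\Delta M^{1/2})_+\big)
=C(S_0,K)+\tfrac12\ln\det(\Id+\Delta M').
\end{equation}
Here $M'=M^{1/2}\Pi M^{1/2}\preceq M$, and $\Pi$ projects onto the positive
eigenspace of $M^{1/2}\Delta M^{1/2}$.

Consider the map $F\mapsto(\Id-FS_0)^{-1}F$ on matrices $F\succeq0$ with
$S_0^{1/2}FS_0^{1/2}\prec\Id$. It is the inverse of $M(S_0,\cdot)$. It preserves
order, because it is continuous and equals $(F^{-1}-S_0)^{-1}$ for $F\succ0$.
Let $Q$ be the image of $M'$. Then $0\preceq Q\preceq K$ and
$\tr(VM(S_0,Q))=\tr(VM')\le D$. Finally,
$\Id+S_1Q=(\Id+\Delta M')(\Id+S_0Q)$, so the last term of \eqref{eq:enh} equals
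$C(S_1,Q)-C(S_0,Q)$.
\end{proof}

\subsection{Three Receivers}

Now let $\bX=(\bA,\bB)$ consist of two bands of $k$ antennas each, with
$P_x=2k$. Fix $g>0$. The first two receivers observe $\sqrt g\,\bA+\bN_1$ and
$\sqrt g\,\bB+\bN_2$. The third is an estimator with SNR matrix $\beta S$ and
weight $V$, where
\begin{equation}\label{eq:SV}
S=\diag(S_A,S_B),\qquad V=\diag(V_A,V_B),\qquad 0\prec S\preceq\Id,\qquad
0\prec V\preceq\Id .
\end{equation}
The upper bounds in \eqref{eq:SV} are only a normalization. We treat two
problems together.
\begin{itemize}
\item[(a)] The first two receivers are both decoders.
\item[(b)] The first receiver is a decoder. The second is an estimator with
weight $\diag(\Id,0)$, whose MMSE must tend to zero.
\end{itemize}
In both, we require the rate $C_0=\frac k2\ln(1+g)$, which is the capacity for
sending a common message to the first two receivers. Let $D^*(\beta,S,V)$ be the
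least achievable MMSE of the third receiver, in either problem.

\begin{theorem}\label{thm:three}
Under \eqref{eq:SV}, in each of the problems (a) and (b),
\begin{equation}\label{eq:main}
D^*(\beta,S,V)=\tr V-\beta\big[\tr(VS)+\omega(S,V)\big]+o(\beta)
\qquad\text{as }\beta\to0 .
\end{equation}
Moreover, for every $\beta>0$,
\begin{equation}\label{eq:upper}
D^*(\beta,S,V)\le\tr V-\beta\big[\tr(VS)+\omega(S,V)\big]+16k\beta^2 .
\end{equation}
\end{theorem}

Note the order of limits. The block length tends to infinity first, and the
codes may depend on $\beta$.

To prove \eqref{eq:upper}, fix $U\in O(kr)$. Build the codewords from
independent blocks of $r$ letters, in each of which $\bA$ is standard Gaussian
and $\bB=U\bA$. (The power is reduced by a factor that tends to one.) Each of
the first two receivers sees a white Gaussian codebook, so both can decode at
any rate below $C_0$. This serves (a) and (b). The covariance of a block is
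\[
K=\begin{pmatrix}\Id&U^\T\\ U&\Id\end{pmatrix},
\]
whose operator norm is $2$. The estimator $\sqrt\beta KS^{1/2}\bY_{\beta S}$ has
error covariance $K-\beta KSK+\beta^2KSKSK$. Now $\tau(VK)=\tr V$,
$\tau(VKSKSK)\le16k$, and
\[
\tau(VKSK)=\tr(VS)+\tau(V_AU^\T S_BU)+\tau(S_AU^\T V_BU).
\]
Optimizing over $r$ and $U$ gives \eqref{eq:upper}.

\subsection{The Converse: Interaction Free Energy of the Two Bands}
\label{s:conv}

Choose $\gamma>0$ with $S,V\succeq\gamma\Id$. Here and in Appendix~A, the letter
$c$ denotes constants that depend only on $k$, $g$ and $\gamma$. We write
$I_n(P,Q)$ for $I_n(\diag(P,Q))$.

Fix $\beta$ and any sequence of codes that meets the requirements of (a) or
(b). Pass to a subsequence along which the MMSE of the third receiver converges
and $I_n$ converges locally uniformly. We have
\begin{equation}\label{eq:good}
\liminf I_n(g\Id,0)\ge C_0,\qquad \liminf I_n(0,g\Id)\ge C_0 .
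\end{equation}
For a decoder this is Fano's inequality. In problem (b), the second inequality
follows from the first, since \eqref{eq:chain} gives
$I_n(g\Id,0)\le I_n(g\Id,g\Id)\le I_n(0,g\Id)+o(1)$.

We first show that each band is nearly white.

\begin{lemma}\label{lem:flat}
Let $F\succeq0$ be a random $kn\times kn$ matrix and let $0<\rho\le k$. If
$\bE\tau(F)\le k+\rho$ and $\frac1n\bE\ln\det(\Id+gF)\ge2C_0-\rho$, then
$\bE\|F^{1/2}-\Id\|_2^2\le c\rho$ and $\bE\|F-\Id\|_1\le c\sqrt\rho$.
\end{lemma}

\begin{proof}
Let $\lambda_i$ be the eigenvalues of $F$, and put
$\mu_i=(1+g\lambda_i)/(1+g)$. The assumptions give
$\frac1n\bE\sum_i(\mu_i-1-\ln\mu_i)\le2\rho$. We have
$\mu-1-\ln\mu\ge(\sqrt\mu-1)^2$. Since $\mu_i$ lies between $1$ and
$\lambda_i$, we also have $|\sqrt{\lambda_i}-1|\le2(1+1/g)|\sqrt{\mu_i}-1|$.
This proves the first bound. The second follows by the Cauchy--Schwarz
inequality.
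\end{proof}

Let $K_A=\bE\bA\bA^\T$ and $K_B=\bE\bB\bB^\T$. Since
\[
I_n(g\Id,0)\le\frac1{2n}\ln\det(\Id+gK_A)\le\frac k2\ln\big(1+g\tau(K_A)/k\big),
\]
and likewise for $\bB$, \eqref{eq:good} and the power constraint force
$\tau(K_A)\to k$ and $\tau(K_B)\to k$. Lemma~\ref{lem:flat} then gives
\[
\rho_n:=\|K_A-\Id\|_1+\|K_B-\Id\|_1\to0 .
\]
Let $\mathcal{D}_n(P)$ be the divergence of the law of $P^{1/2}\bA+\bN$ from
that of i.i.d.\ $\calN(0,\Id+P)$ letters. Direct calculation gives
\[
I_n(P,0)=C(P,\Id)+\tfrac12\tau\big(P(\Id+P)^{-1}(K_A-\Id)\big)-\mathcal{D}_n(P)/n .
\]
By \eqref{eq:good}, $\mathcal{D}_n(g\Id)=o(n)$. By data processing,
$\mathcal{D}_n(P)=o(n)$ for $0\preceq P\preceq g\Id$. Thus
$I_n(P,0)\to C(P,\Id)$ for such $P$, and similarly on the other band.

Define the \emph{interaction free energy}
\[
J_n(P,Q)=C(P,\Id)+C(Q,\Id)-I_n(P,Q),\qquad J=\lim J_n,\qquad
0\preceq P,Q\preceq g\Id .
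\]
The two bands have independent noises. Hence $J$ is also the limit of
$\frac1nI(P^{1/2}\bA+\bN_1;\,Q^{1/2}\bB+\bN_2)$. It follows that $J$ is
nondecreasing in each argument, vanishes when either argument is zero, and
satisfies $0\le J\le C_0$.

At the SNR matrix $\diag(P_0,Q_0)\succ0$, write
\[
\Sigma=\begin{pmatrix}\Sigma_A&W^\T\\ W&\Sigma_B\end{pmatrix},\qquad
\Xi_A=(\Id+P_0)^{-1}-\Sigma_A,\qquad \Xi_B=(\Id+Q_0)^{-1}-\Sigma_B .
\]
Let $\gamma\Id\preceq P,Q\preceq\Id$, and let $\partial_P$ and $\partial_Q$
differentiate the first and the second argument in these directions. We claim
that
\begin{align}
\partial_PJ_n&=\tfrac12\bE\,\tau(P\Xi_A),\label{eq:J1}\\
\partial_P\partial_QJ_n&=\tfrac12\bE\,\tau(PW^\T QW),\label{eq:J2}\\
\partial_P^2J_n+2\partial_PJ_n&\ge\tfrac{\gamma^2}2\bE\|\Xi_A\|_2^2-\rho_n,
\label{eq:J3}
\end{align}
and symmetrically for the other band. The first two are instances of
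\eqref{eq:der}. For the third, put $\Gamma=(\Id+P_0)^{-1}$. By \eqref{eq:der},
\[
\partial_P^2J_n+2\partial_PJ_n=\tfrac12\bE\,\tau(P\Xi_AP\Xi_A)
+\tau\big((P-P\Gamma P)\,\bE\Xi_A\big).
\]
The first term is at least $\frac{\gamma^2}2\bE\|\Xi_A\|_2^2$. The linear
estimator $\Gamma P_0^{1/2}(P_0^{1/2}\bA+\bN_1)$ has error matrix
$\Gamma+\Gamma(K_A-\Id)\Gamma$, so $\bE\Xi_A\succeq-\Gamma(K_A-\Id)\Gamma$. Since
$0\preceq P-P\Gamma P\preceq\Id$, the second term is at least $-\rho_n$.

Inequality \eqref{eq:J3} is a quantitative relative of the single--crossing
property of the MMSE \cite{GWSV}. It has a physical meaning. At a first order
phase transition, $\Sigma$ acquires large eigenvalues, and these can dominate
\eqref{eq:J2}. By \eqref{eq:J3}, they must also bend $J$ within one of the bands.
The bending always has the same sign, and its total over all scales of the SNR is
bounded. So there is a scale that is almost free of transitions. This is the
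idea behind the following lemma, which is proved in Appendix~A.

\begin{lemma}\label{lem:lin}
For each $\delta>0$ there is $\epsilon_0\in(0,g]$, depending only on
$k,g,\gamma,\delta$, with the following property. Along a further subsequence,
there are random $kn\times kn$ contractions $U_n$ such that
$\Phi(P,Q)=\lim\bE\,\tau(PU_n^\T QU_n)$ exists, and
\[
J(sP,tQ)\le\frac{st}2\big[\Phi(P,Q)+\delta\big]
\]
for all $\gamma\Id\preceq P,Q\preceq\Id$ and all $0\le s,t\le\epsilon_0$.
\end{lemma}

The point is that the same $U_n$ serves all $P$ and $Q$. The bracket in
\eqref{eq:omega} is a convex function of $U$, and every contraction is a convex
combination of orthogonal matrices. Therefore
\begin{equation}\label{eq:Phi}
\Phi(V_A,S_B)+\Phi(S_A,V_B)\le\omega(S,V).
\end{equation}

We can now finish the proof of Theorem~\ref{thm:three}. Let $\beta$ be so small
that $\lambda=\sqrt\beta$ satisfies $\lambda+\beta/\gamma\le\epsilon_0$. Put
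$\varphi_n(s)=J_n(\beta S_A+sV_A,\beta S_B)$. By \eqref{eq:J1}, the error of the
third receiver on the first band is
\[
\bE\,\tau(V_A\Sigma_A)=\tr\big(V_A(\Id+\beta S_A)^{-1}\big)-2\varphi_n'(0)
\ge\tr V_A-\beta\tr(V_AS_A)-2\varphi_n'(0).
\]
By \eqref{eq:J3}, $\varphi_n'(s)\ge e^{-2s}\varphi_n'(0)-\rho_n/2$. Integrate
this over $[0,\lambda]$. Using $J\ge0$,
$\beta S_A+\lambda V_A\preceq(\lambda+\beta/\gamma)V_A$ and
Lemma~\ref{lem:lin}, we get
\[
\limsup_n2\varphi_n'(0)\le\frac{2e^{2\lambda}}\lambda
J\big((\lambda+\beta/\gamma)V_A,\beta S_B\big)
\le\beta e^{2\lambda}(1+\lambda/\gamma)\big[\Phi(V_A,S_B)+\delta\big].
\]
The second band is treated in the same way, with $\Phi(S_A,V_B)$. By
\eqref{eq:Phi}, the limiting MMSE is at least
\[
\tr V-\beta\tr(VS)-\beta e^{2\sqrt\beta}\big(1+\sqrt\beta/\gamma\big)
\big[\omega(S,V)+2\delta\big].
\]
Neither this bound nor the condition on $\beta$ depends on the codes. Since
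$\delta$ is arbitrary, \eqref{eq:main} follows. \qed

\section{Examples}
\label{s:ex}

\subsection{Scalar Bands and Parallel Channels}

Let $k=1$ and $S=V=\Id$. Then $\omega=2$ and $D^*=2-4\beta+o(\beta)$. This is
attained by sending the same codeword on both bands. A white Gaussian input
would give $2/(1+\beta)=2-2\beta+o(\beta)$. Thus, unlike in the single--band
example of \cite{MGS}, the structure of a capacity--achieving code can help an
estimator that is far below the decoding threshold.

More generally, let $S$ and $V$ be diagonal. Split $U\in O(kr)$ into $r\times r$
blocks $U_{ji}$. For diagonal $P$ and $Q$ we have
$\tau(PU^\T QU)=\sum_{i,j}P_{ii}Q_{jj}\|U_{ji}\|_2^2$, and the numbers
$\|U_{ji}\|_2^2$ form a doubly stochastic matrix. By Birkhoff's theorem,
\[
\omega(S,V)=\max_\pi\sum_{i=1}^k
\Big[(V_A)_{ii}(S_B)_{\pi(i)\pi(i)}+(S_A)_{ii}(V_B)_{\pi(i)\pi(i)}\Big],
\]
where $\pi$ ranges over permutations. To first order, it is optimal to repeat the
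codeword with the subchannels permuted.

\subsection{A Channel with an Uncomputable MMSE}

When the matrices do not commute, rotations of long blocks can encode
strategies for games.

\begin{theorem}\label{thm:unc}
Let $g=1$. There are an integer $k$ and a rational matrix $S$ as in
\eqref{eq:SV} such that, in each of the problems (a) and (b), the set
\begin{equation}\label{eq:set}
\big\{(\beta,V,D)\ \text{rational}:\ \beta>0,\ V\text{ as in \eqref{eq:SV}},\
D^*(\beta,S,V)>D\big\}
\end{equation}
is not recursively enumerable. In particular, no algorithm takes rational
$\beta$, $V$ and $\eta>0$ and always returns $D^*(\beta,S,V)$ to within $\eta$.
\end{theorem}

The reduction passes through traces of words. Let $\calW$ be the finite set of
strings of length at most $10$ in the $22$ letters
$o_1,\dots,o_{11},o_1^\T,\dots,o_{11}^\T$, including the empty string. For a
rational vector $\xi=(\xi_w)_{w\in\calW}$, put
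\[
\varepsilon(\xi)=\inf_{r\ge1}\ \min_{o_1,\dots,o_{11}\in O(r)}\
\sum_{w\in\calW}\xi_w\,\tau\big(w(o)\big).
\]
The next two lemmas are proved in Appendices B and C.

\begin{lemma}\label{lem:words}
There are $k$ and a rational $S$ as in \eqref{eq:SV} with the following
property. From $\xi$ and positive integers $\Lambda,\Lambda'$, one can compute a
rational $V$ as in \eqref{eq:SV} and a rational number $\omega_0$, such that
$\varepsilon(\xi)>0$ if and only if $\omega(S,V)<\omega_0$ for some
$\Lambda,\Lambda'$.
\end{lemma}

\begin{lemma}\label{lem:rel}
From a Turing machine one can compute a rational $\xi$ such that
$\varepsilon(\xi)=0$ if the machine halts, and $\varepsilon(\xi)>0$ otherwise.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:unc}]
Take $k$ and $S$ from Lemma~\ref{lem:words}. The inequality
$\omega(S,V)<\omega_0$ holds if and only if some rational $\beta>0$ satisfies
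\begin{equation}\label{eq:cert}
D^*(\beta,S,V)>\tr V-\beta\big[\tr(VS)+\omega_0\big]+16k\beta^2 .
\end{equation}
The ``if'' part is \eqref{eq:upper}, and the ``only if'' part is
\eqref{eq:main}. By the two lemmas, a machine fails to halt if and only if
\eqref{eq:cert} holds for some $(\Lambda,\Lambda',\beta)$. If \eqref{eq:set}
were recursively enumerable, we could test all these triples in parallel and so
enumerate the machines that do not halt. This is impossible. Finally, an
approximation algorithm, run with $\eta=1,\frac12,\frac13,\dots$, would confirm
every true inequality $D^*>D$, so no such algorithm exists.
\end{proof}

\subsection{Discussion}

Let us say that a problem has a \emph{finite--letter formula} if achievability
is equivalent to the existence of a point in a fixed cube $[0,1]^m$ at which
finitely many fixed computable functions are nonnegative. These functions may
depend on the point, the rate, the MMSE levels and the channel parameters.
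Theorem~\ref{thm:two} gives such a formula for each number of antennas. The
notion also covers the usual expressions with auxiliary covariance matrices of
bounded size and power, or with auxiliary distributions on fixed finite
alphabets, over any fixed number of letters.

Given such a formula, the maximum over the cube of the smallest of the functions
is computable, and it is negative exactly at the points that are not achievable.
The set \eqref{eq:set} would then be recursively enumerable. Hence, for the $k$
of Theorem~\ref{thm:unc}, there is no finite--letter formula for two decoders and
one estimator, nor for one decoder and two estimators. By Theorem~\ref{thm:two},
three is the least number of receivers at which this can happen in a problem
with both kinds of receiver.

Three limitations should be kept in mind. Formula \eqref{eq:main} gives only the
first order in $\beta$. The number $k$ in Theorem~\ref{thm:unc} is very large,
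and we have not tried to reduce it. Also, the theorem concerns the function
$(\beta,V)\mapsto D^*$, and does not assert that any single value of this
function is an uncomputable real number.

\section*{Appendix A -- The Interaction Free Energy: Proof of Lemma~\ref{lem:lin}}

Put $x_0=\min\{g,1\}/4$. The proof has three parameters, to be chosen at the
end: $\alpha\in(0,1)$, $\theta\in(0,x_0/2]$ and a positive integer $m$.

\paragraph{Construction of the contraction.}
We condition on a weak side observation, a familiar device in Bayesian inference
(see, e.g., \cite{Mon}). Let $\bG$ be an observation of $\bX$ with SNR matrix
$2\theta\Id$, and write
\[
\Cov(\bX|\bG)=\begin{pmatrix}F_A&W_G^\T\\ W_G&F_B\end{pmatrix}.
\]
This matrix is positive semidefinite, so $W_G=F_B^{1/2}U_nF_A^{1/2}$ with a
contraction $U_n$. Defining $U_n$ by pseudo--inverses makes it a measurable
function of $\bG$. It does not depend on $P$ or $Q$. The bilinear forms
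$\Phi_n(P,Q)=\bE\,\tau(PU_n^\T QU_n)$ are bounded, and we pass to a subsequence
along which they converge to a form $\Phi$.

We have $\bE\tau(F_A)\le\tau(K_A)$ and $I(\bX;\bG)\le2k\theta n$. Therefore
\[
\tfrac12\bE\ln\det(\Id+gF_A)\ge I(\bA;\sqrt g\bA+\bN_1|\bG)
\ge nI_n(g\Id,0)-2k\theta n .
\]
For large $n$, Lemma~\ref{lem:flat} applies to $F_A$ and $F_B$ with
$\rho=5k\theta$. From the identity
$W_G-U_n=(F_B^{1/2}-\Id)U_nF_A^{1/2}+U_n(F_A^{1/2}-\Id)$ we obtain
$\bE\|W_G-U_n\|_1\le c\sqrt\theta$. Also,
\begin{equation}\label{eq:mean}
\frac1n\bE\big\|\bE(\bX|\bG)\big\|^2
=\tau(K_A)+\tau(K_B)-\bE\tau(F_A)-\bE\tau(F_B)\le c\sqrt\theta .
\end{equation}

Now let $\bY$ be an observation with a positive definite SNR matrix
$\diag(P_0,Q_0)\preceq2\theta\Id$, realized as a degraded version of $\bG$. Let
$\Sigma,W,\Xi_A,\Xi_B$ be as in Section~\ref{s:conv}, and put
$\bar U=\bE(U_n|\bY)$, which is again a contraction. By the law of total
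covariance,
\[
\Sigma=\bE\big(\Cov(\bX|\bG)\,\big|\,\bY\big)+\Cov\big(\bE(\bX|\bG)\,\big|\,\bY\big).
\]
The last term is positive semidefinite, and \eqref{eq:mean} bounds its expected
normalized trace, hence also the expected $\|\cdot\|_1$ norm of its
off--diagonal block. It follows that
\begin{equation}\label{eq:L1}
\bE\|W-\bar U\|_1\le c\sqrt\theta .
\end{equation}

\paragraph{Large singular values.}
Let $\sigma_i$ be the singular values of $W-\bar U$, with orthonormal right and
left singular vectors $a_i$ and $b_i$. Since $\Sigma\succeq0$,
\[
\sigma_i\le1+b_i^\T Wa_i\le1+\tfrac12\big(a_i^\T\Sigma_Aa_i+b_i^\T\Sigma_Bb_i\big)
\le2+e_i,\qquad e_i=\tfrac12\big(|a_i^\T\Xi_Aa_i|+|b_i^\T\Xi_Bb_i|\big).
\]
Thus $\sigma_i^2\le2\sigma_i+\frac12(\sigma_i^2+e_i^2)$, that is,
$\sigma_i^2\le4\sigma_i+e_i^2$. Summing over $i$ and using \eqref{eq:L1},
\[
\bE\|W-\bar U\|_2^2\le c\sqrt\theta+\Theta,\qquad
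\Theta:=\bE\|\Xi_A\|_2^2+\bE\|\Xi_B\|_2^2 .
\]
Fix $\gamma\Id\preceq P,Q\preceq\Id$. The quadratic form
$Z\mapsto\tau(PZ^\T QZ)$ lies between $0$ and $\|Z\|_2^2$. By Jensen's
inequality, its expectation at $\bar U$ is at most $\Phi_n(P,Q)\le k$. The
inequality $(s+t)^2\le(1+\alpha)s^2+2t^2/\alpha$ now gives
\begin{equation}\label{eq:point}
\bE\,\tau(PW^\T QW)\le\Phi_n(P,Q)+k\alpha+\frac c\alpha\big(\sqrt\theta+\Theta\big).
\end{equation}

\paragraph{Choice of a scale.}
For $0\le x\le x_0$, let $s(x)=-\frac12\ln(1-2x)$. Then $x\le s(x)\le2x$,
$s'(x)=(1-2x)^{-1}\in[1,2]$ and $s''=2(s')^2$. Define, on $[0,x_0]^2$,
\[
h_n(x,y)=J_n\big(s(x)P,s(y)Q\big)+2\rho_n(x^2+y^2),\qquad h=\lim h_n .
\]
The convergence is uniform. By \eqref{eq:J3},
\begin{equation}\label{eq:cvx}
\partial_x^2h_n\ge\tfrac{\gamma^2}2\bE\|\Xi_A\|_2^2,\qquad
\partial_y^2h_n\ge\tfrac{\gamma^2}2\bE\|\Xi_B\|_2^2 .
\end{equation}
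So $h$ is convex in each variable separately, and it vanishes on both axes.
Consequently $u(x,y)=h(x,y)/(xy)$ is nondecreasing in each variable, and
$0\le u\le u(x_0,x_0)\le c$.

Consider the scales $a=\theta(\alpha/2)^i$ for $0\le i<m$. The differences
$u(2a,2a)-u(\alpha a,\alpha a)$ telescope, so one of these scales satisfies
\[
u(2a,2a)-u(\alpha a,\alpha a)\le c/m .
\]
Fix it. For $y\in[\alpha a,a]$, convexity gives
\[
\int_{\alpha a}^a\partial_x^2h_n\dd x\le
\frac{h_n(2a,y)-h_n(a,y)}a-\frac{h_n(\alpha a,y)-h_n(0,y)}{\alpha a}.
\]
The right side converges uniformly to
$y[2u(2a,y)-u(a,y)-u(\alpha a,y)]$, which is at most $ca/m$. The same holds with
$x$ and $y$ exchanged. Hence, by \eqref{eq:cvx},
\begin{equation}\label{eq:Theta}
\limsup_n\iint_{[\alpha a,a]^2}\Theta\dd x\dd y\le ca^2/m .
\end{equation}

\paragraph{Conclusion.}
On the square $[\alpha a,a]^2$ the SNR matrix is at most $2\theta\Id$, so
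\eqref{eq:point} applies. By \eqref{eq:J2},
$2\partial_x\partial_yh_n\le(1-2\theta)^{-2}\bE\,\tau(PW^\T QW)$ there. Moreover,
\[
h(a,a)\le\lim_n\iint_{[\alpha a,a]^2}\partial_x\partial_yh_n\dd x\dd y
+h(\alpha a,a)+h(a,\alpha a),
\]
and the last two terms are at most $c\alpha a^2$. Combining this with
\eqref{eq:point} and \eqref{eq:Theta},
\[
2u(a,a)\le\Phi(P,Q)+c\Big(\alpha+\frac{\sqrt\theta+1/m}\alpha\Big).
\]
Choose $\alpha$, and then $\theta$ and $m$, so that the last term is at most
$\delta$. These choices depend only on $k,g,\gamma,\delta$. Put
$\epsilon_0=\theta(\alpha/2)^m\le a$. Given $0<s,t\le\epsilon_0$, choose $x\le s$
and $y\le t$ with $s(x)=s$ and $s(y)=t$. Then
$J(sP,tQ)=xy\,u(x,y)\le st\,u(a,a)$, which proves the lemma. \qed

\section*{Appendix B -- From Words to Transport: Proof of Lemma~\ref{lem:words}}

We express multiplication through the orthogonality of a $2\times2$ block
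matrix, a type of device that is standard in operator algebras.

Take \emph{small} variables in $O(r)$: one reference variable $u_*$, one
variable $v_\ell$ for each of the $22$ letters $\ell$, and one variable $u_w$ for
each $w\in\calW$. For each pair $(w,\ell)$ with $w\ell\in\calW$, take a
\emph{large} variable $z_{w,\ell}\in O(2r)$, and put
\[
M_{w,\ell}=\frac15\begin{pmatrix}3u_*&4v_\ell\\ 4u_w&-3u_{w\ell}\end{pmatrix}.
\]
The four small variables in this matrix are distinct. The diagonal blocks of
$M_{w,\ell}^\T M_{w,\ell}$ equal $\Id$, and its upper right block is
$\frac{12}{25}(u_*^\T v_\ell-u_w^\T u_{w\ell})$. Define
\[
\mathrm{Pen}=\sum_{(w,\ell)}\|z_{w,\ell}-M_{w,\ell}\|_2^2
+\sum_{i=1}^{11}\|u_{o_io_i^\T}-u_\emptyset\|_2^2,\qquad
\mathrm{Cost}=\sum_w\xi_w\langle u_\emptyset,u_w\rangle+\Lambda\,\mathrm{Pen}.
\]

Given orthogonal $o_1,\dots,o_{11}$, set $u_*=\Id$, $v_\ell=\ell(o)$,
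$u_w=w(o)$ and $z_{w,\ell}=M_{w,\ell}$. Then $\mathrm{Pen}=0$, so
$\inf\mathrm{Cost}\le\varepsilon(\xi)$. Conversely, take any values of the
variables. As $M_{w,\ell}$ has operator norm at most $2$, we have
$\|M_{w,\ell}^\T M_{w,\ell}-\Id\|_2\le3\sqrt{\mathrm{Pen}}$, and therefore
$\|u_{w\ell}-u_wu_*^\T v_\ell\|_2\le7\sqrt{\mathrm{Pen}}$. Put
$o_i=u_*^\T v_{o_i}$. The second sum in $\mathrm{Pen}$ then shows that
$u_*^\T v_{o_i^\T}$ is within $15\sqrt{\mathrm{Pen}}$ of $o_i^\T$. By induction
on the length, $u_w$ is within $O(\sqrt{\mathrm{Pen}})$ of $u_\emptyset w(o)$.
Hence, with a constant $c_1$ that depends only on $\xi$,
\begin{equation}\label{eq:cost}
\mathrm{Cost}\ge\varepsilon(\xi)-c_1\sqrt{\mathrm{Pen}}+\Lambda\,\mathrm{Pen}
\ge\varepsilon(\xi)-c_1^2/(4\Lambda).
\end{equation}

Let $k$ be the number of small variables plus twice the number of large ones.
Arrange all variables as the diagonal blocks of a matrix $U\in O(kr)$, and
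partition $k\times k$ matrices accordingly. Since
$\|z_{w,\ell}\|_2^2=\|M_{w,\ell}\|_2^2=2$, the cost is an affine function of
inner products of two kinds. The first kind is $\langle v,v'\rangle$, for
distinct small variables. The second is $\langle v,z_{ij}\rangle$, where the
small variable $v$ occupies position $(i,j)$ in the matrix that belongs to the
large variable $z$.

Define symmetric $k\times k$ matrices $P$ and $Q$ as follows, with $e_1,e_2$ the
standard basis of $\reals^2$. For distinct small variables, let $P_{vv'}=1$ and
$Q_{vv'}=q_{vv'}$. For $v$ and $z$ as above, let $P_{zv}=e_j$ and
$Q_{zv}=q_{zv}e_i$. All other blocks, apart from the transposes of these, are
zero. For block diagonal $U$,
\[
\tau(PU^\T QU)=2\sum_{\{v,v'\}}q_{vv'}\langle v,v'\rangle
+2\sum_{(z,v)}q_{zv}\langle v,z_{ij}\rangle .
\]
We can therefore compute rational coefficients $q$ and a rational $\kappa$ with
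$\mathrm{Cost}=\kappa-\tau(PU^\T QU)$. The matrix $P$ does not depend on $\xi$
or $\Lambda$.

It remains to force $U$ to be block diagonal. Let $L$ be a diagonal $k\times k$
matrix that takes a different integer value on each block. For arbitrary
$U\in O(kr)$, put
\[
F(U)=\kappa-\tau(PU^\T QU)+\Lambda'\eta^2,\qquad \eta=\|UL-LU\|_2 .
\]
Let $U_0$ be the block diagonal part of $U$. It is a contraction, and
$\|U-U_0\|_2\le\eta$. Let $U_1$ be a block diagonal orthogonal factor in its
polar decomposition. Since $(1-\sigma)^2\le1-\sigma^2$ on $[0,1]$,
\[
\|U_1-U_0\|_2^2\le k-\|U_0\|_2^2=\|U-U_0\|_2^2 ,
\]
so $\|U-U_1\|_2\le2\eta$. Thus $F(U)\ge F(U_1)-c_2\eta+\Lambda'\eta^2$, where
$c_2$ depends only on $P$ and $Q$. Together with \eqref{eq:cost}, this gives
\[
\varepsilon(\xi)-\frac{c_1^2}{4\Lambda}-\frac{c_2^2}{4\Lambda'}
\le\inf_{r,U}F(U)\le\varepsilon(\xi).
\]
Hence $\varepsilon(\xi)>0$ if and only if $\inf F>0$ for some $\Lambda,\Lambda'$.

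Finally, $\eta^2=2\tr L^2-2\tau(LU^\T LU)$, and so
\[
\inf_{r,U}F(U)=\kappa+2\Lambda'\tr L^2-\omega\big(\diag(P,L),\diag(2\Lambda'L,Q)\big).
\]
Adding a rational multiple of $\Id$ to either argument of $\omega$ changes it by
an explicit rational constant, and $\omega$ is positively homogeneous in each
argument. Shifting and rescaling the two arguments brings them to the form
\eqref{eq:SV}. The first becomes a fixed matrix $S$, the second becomes $V$, and
the inequality $\inf F>0$ becomes $\omega(S,V)<\omega_0$. \qed

\section*{Appendix C -- A Game in Eleven Matrices: Proof of Lemma~\ref{lem:rel}}

The games of Section~\ref{s:bg} have unbounded size, whereas we have only eleven
matrices. We store the game in the ternary digits of two rational coefficients,
and write relations that read these digits. Fu, Miller and Slofstra \cite{FMS}
also place an unbounded input in numerical parameters, to prove undecidability of
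exact membership for quantum correlations of fixed size.

\paragraph{The relations.}
Take the game associated with the Turing machine. Let $M$ be the number of
questions, and number the question--answer pairs $0,\dots,N-1$. Let $\calL$
consist of the pairs $((q,a),(q',a'))$ that lose and have $\mu(q,q')>0$, together
with those for which $q=q'$ and $a\ne a'$. (This is the graph form of a game;
cf.\ \cite{MRV}.)

The \emph{sites} are the elements of $\mathbb{Z}_{N+1}\times\mathbb{Z}_N$. This
group is cyclic of order $T=N(N+1)$, and we identify $t\in\mathbb{Z}_T$ with the
site $t\cdot(1,1)$. Let $t_1\in\{0,\dots,T-1\}$ correspond to the site $(1,0)$.
Let $b_1$ be the indicator of $\{(i,i):0\le i<N\}$, and let $b_2$ be the
indicator of $\calL$. For $l=1,2$, define
\[
\alpha_l(t)=2\sum_{j\ge0}3^{-j-1}b_l(t+j).
\]
These numbers are rational, and $\alpha_l(t+1)=3\alpha_l(t)-2b_l(t)$. Also,
$\alpha_l(t)$ lies in $[0,\frac13]$ if $b_l(t)=0$, and in $[\frac23,1]$ if
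$b_l(t)=1$.

Call two of the eleven orthogonal matrices $x$ and $y$, and put $z=xy$. From each
of the other nine, say $o$, form $(2\cdot\Id+o+o^\T)/4$, which is symmetric with
spectrum in $[0,1]$. Call these nine matrices $p,h,d_1,d_2,m_1,m_2,e,f,s$. With
scalars standing for multiples of $\Id$, the relations are
\begin{align}
&xy=yx,\qquad p^2=p,\qquad d_l^2=d_l,\qquad e^2=e,\qquad f^2=f,\label{eq:R1}\\
&hp=0,\qquad zhz^\T=h-1/T+p,\qquad hxp=(t_1/T)\,xp,\label{eq:R2}\\
&m_lp=\alpha_l(0)\,p,\qquad m_ld_l=d_lm_l,\qquad z^\T m_lz=3m_l-2d_l,\label{eq:R3}\\
&eh=he,\qquad fh=hf,\qquad ey=ye,\qquad fx=xf,\label{eq:R4}\\
&(e-f)d_1=0,\qquad efd_2=0,\qquad y^\T sy-s=(f-M/N)/(2N).\label{eq:R5}
\end{align}
Each has degree at most $5$ in the eleven matrices and their transposes. The sum
of the squared $\|\cdot\|_2$ norms of their defects therefore equals
$\sum_{w\in\calW}\xi_w\tau(w(o))$ for a computable rational $\xi$. In particular,
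$\varepsilon(\xi)\ge0$.

\paragraph{If the machine halts.}
Let $E_0,\dots,E_{N-1}$ be a perfect synchronous strategy. We make it real by
identifying $\mathbb{C}^r$ with $\reals^{2r}$. Then $E_iE_j=0$ on $\calL$ and
$\sum_iE_i=M\Id$. Put $E_N=0$, and take one copy of the strategy space for each
site. Let $x$ and $y$ shift the sites by $(1,0)$ and $(0,1)$. The other nine
matrices are block diagonal. At the site $(i,j)$, with index $t\in\{0,\dots,T-1\}$,
their blocks are
\[
p=1_{\{t=0\}},\quad h=\frac tT,\quad d_l=b_l(t),\quad m_l=\alpha_l(t),\quad
e=E_i,\quad f=E_j,\quad
s=\frac12+\frac1{2N}\sum_{j'<j}\Big(E_{j'}-\frac MN\Big).
\]
All relations hold, and all nine spectra lie in $[0,1]$. After tensoring with
$\reals^2$, each of the nine has the form $(2\cdot\Id+o+o^\T)/4$: take $o$ to be
a suitable plane rotation on each eigenspace. Thus $\varepsilon(\xi)=0$.

\paragraph{If the machine does not halt.}
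Suppose that $\varepsilon(\xi)=0$, and choose a sequence of solutions whose
defects tend to zero. Form the tracial ultraproduct of the corresponding complex
matrix algebras. This is the algebra of norm--bounded sequences of matrices,
modulo those whose $\|\cdot\|_2$ norm tends to zero along a fixed free
ultrafilter. It is a $C^*$--algebra with a faithful trace $\tau$, and
\eqref{eq:R1}--\eqref{eq:R5} hold in it exactly.

We first recover the sites. Taking the trace in \eqref{eq:R2} gives
$\tau(p)=1/T$. Let $p_t=z^tpz^{-t}$. From $h=z^{-1}(h-1/T+p)z$ and $hp=0$, we get
$hp_{-1}=(1-1/T)p_{-1}$. Suppose that $hp_{-t}=\lambda p_{-t}$ with
$\lambda\ne0$. Then $pp_{-t}=0$, because $ph=0$, and so
$hp_{-t-1}=(\lambda-1/T)p_{-t-1}$. By induction,
\[
hp_{-t}=(1-t/T)\,p_{-t},\qquad 1\le t\le T .
\]
These $T$ projections are mutually orthogonal and each has trace $1/T$. So they
sum to $\Id$ and are the spectral projections of $h$. Since $hp=0$ and
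$\tau(p)=1/T$, we have $p_{-T}=p$. Thus $p_t$ depends only on the site $t$. In the
same way, the last relation in \eqref{eq:R2} gives $xpx^{-1}=p_{(1,0)}$. As $x$
commutes with $z$, and $y=x^{-1}z$, we conclude that
\begin{equation}\label{eq:sites}
p_{(i,j)}=(x^iy^j)\,p\,(x^iy^j)^{-1}.
\end{equation}

Next we read the digits. Suppose that $m_lp_t=\alpha_l(t)p_t$, which holds for
$t=0$. By \eqref{eq:R3},
\[
(3m_l-2d_l)\,d_lp_t=(3\alpha_l(t)-2)\,d_lp_t,\qquad
(3m_l-2d_l)(\Id-d_l)p_t=3\alpha_l(t)\,(\Id-d_l)p_t .
\]
The spectrum of $3m_l-2d_l=z^{-1}m_lz$ lies in $[0,1]$. If $b_l(t)=0$, then
$3\alpha_l(t)-2\le-1$, and so $d_lp_t=0$. If $b_l(t)=1$, then $3\alpha_l(t)\ge2$,
and so $(\Id-d_l)p_t=0$. In both cases $d_lp_t=b_l(t)p_t$, and then
$m_lp_{t+1}=\alpha_l(t+1)p_{t+1}$. By induction, $d_lp_t=b_l(t)p_t$ at every site.

Now we extract a strategy. By \eqref{eq:R4}, $e$ and $f$ commute with every
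$p_t$. Hence
\[
E_i=x^{-i}ex^ip,\qquad F_j=y^{-j}fy^jp
\]
are projections below $p$. By \eqref{eq:R4} and \eqref{eq:sites}, conjugation by
$x^iy^j$ carries them to $ep_{(i,j)}$ and $fp_{(i,j)}$. The first two relations in
\eqref{eq:R5} therefore give $E_i=F_i$ for $0\le i<N$, and $F_iF_j=0$ on $\calL$.
The trace of the third gives
\[
\frac MN=\tau(f)=(N+1)\sum_{j=0}^{N-1}\tau(F_j),\qquad\text{that is,}\qquad
\sum_j\tau(F_j)=M\tau(p).
\]
For each of the $M$ questions $q$, the projections $F_{q,a}$ are mutually
orthogonal and lie below $p$. The last identity thus forces $\sum_aF_{q,a}=p$ for
every $q$.

It remains to return to matrices, by a standard lifting argument (cf.\
\cite{KPS}). Represent $p$ by a sequence of projections. Number the answers
$1,2,\dots$, and represent $\sum_aaF_{q,a}$ by a bounded sequence of Hermitian
matrices on the ranges of these projections. Round their eigenvalues to the
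nearest answer. The rounding error tends to zero in $\|\cdot\|_2$ along the
ultrafilter, so the resulting spectral projections represent the $F_{q,a}$. They
form finite--dimensional synchronous strategies. Since $\tau(p)>0$ and
$F_iF_j=0$ on $\calL$, the winning probabilities of these strategies tend to one
along the ultrafilter. This contradicts the bound $1/2$ in Section~\ref{s:bg}.
Hence $\varepsilon(\xi)>0$. \qed

\begin{thebibliography}{99}

\bibitem{BEG} B.~Bandemer and A.~El Gamal, ``Communication with disturbance
constraints,'' arXiv:1103.0996.

\bibitem{BV} P.~Biane and D.~Voiculescu, ``A free probability analogue of the
Wasserstein metric on the trace--state space,'' \emph{Geom.\ Funct.\ Anal.},
vol.~11, 2001.

\bibitem{BCV} L.~Bowen, M.~Chapman and T.~Vidick, ``The Aldous--Lyons conjecture
II: Undecidability,'' arXiv:2501.00173.

\bibitem{BLPS} R.~Bustin, R.~Liu, H.~V.~Poor and S.~Shamai, ``An MMSE approach to
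the secrecy capacity of the MIMO Gaussian wiretap channel,'' \emph{EURASIP J.\
Wireless Commun.\ Netw.}, 2009.

\bibitem{BS} R.~Bustin and S.~Shamai, ``MMSE of `bad' codes,'' arXiv:1106.1017.

\bibitem{Dytso} A.~Dytso, R.~Bustin, D.~Tuninetti, N.~Devroye, H.~V.~Poor and
S.~Shamai, ``On communication through a Gaussian channel with an MMSE disturbance
constraint,'' arXiv:1603.07628.

\bibitem{EGK} A.~El Gamal and Y.-H.~Kim, \emph{Network Information Theory},
Cambridge University Press, 2011.

\bibitem{FMS} H.~Fu, C.~A.~Miller and W.~Slofstra, ``The membership problem for
constant--sized quantum correlations is undecidable,'' arXiv:2101.11087.

\bibitem{GJNS} W.~Gangbo, D.~Jekel, K.~Nam and D.~Shlyakhtenko, ``Duality for
optimal couplings in free probability,'' arXiv:2105.12351.

\bibitem{GSV05} D.~Guo, S.~Shamai and S.~Verd\'u, ``Mutual information and minimum
mean--square error in Gaussian channels,'' \emph{IEEE Trans.\ Inform.\ Theory},
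vol.~51, 2005.

\bibitem{GWSV} D.~Guo, Y.~Wu, S.~Shamai and S.~Verd\'u, ``Estimation in Gaussian
noise: Properties of the minimum mean--square error,'' arXiv:1004.3332.

\bibitem{JNVWY} Z.~Ji, A.~Natarajan, T.~Vidick, J.~Wright and H.~Yuen,
``MIP*=RE,'' arXiv:2001.04383.

\bibitem{KPS} S.-J.~Kim, V.~Paulsen and C.~Schafhauser, ``A synchronous game for
binary constraint systems,'' \emph{J.\ Math.\ Phys.}, vol.~59, 2018.

\bibitem{Li} C.~T.~Li, ``Undecidability of network coding, conditional information
inequalities, and conditional independence implication,'' \emph{IEEE Trans.\
Inform.\ Theory}, vol.~69, 2023.

\bibitem{MRV} L.~Man\v{c}inska, D.~E.~Roberson and A.~Varvitsiotis, ``On deciding
the existence of perfect entangled strategies for nonlocal games,''
\emph{Chicago J.\ Theoret.\ Comput.\ Sci.}, 2016.

\bibitem{MGS} N.~Merhav, D.~Guo and S.~Shamai, ``Statistical physics of signal
estimation in Gaussian noise: Theory and examples of phase transitions,''
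arXiv:0812.4889.

\bibitem{Mon} A.~Montanari, ``Estimating random variables from random sparse
observations,'' \emph{European Trans.\ Telecommun.}, vol.~19, 2008.

\bibitem{PP} M.~Payar\'o and D.~P.~Palomar, ``Hessian and concavity of mutual
information, differential entropy, and entropy power in linear vector Gaussian
channels,'' \emph{IEEE Trans.\ Inform.\ Theory}, vol.~55, 2009.

\bibitem{RPD} G.~Reeves, H.~D.~Pfister and A.~Dytso, ``Mutual information as a
function of matrix SNR for linear Gaussian channels,'' \emph{Proc.\ IEEE Int.\
Symp.\ Inform.\ Theory}, 2018.

\bibitem{GNC} ``The uncomputability of Gaussian network capacity,'' preprint,
arXiv:2612.51166.

\end{thebibliography}
\end{document}
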